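# A Combinatorial Characterization of Consistency in Robust Optimization

Claude

*Autonomous unpublished manuscript*

Placing an uncertainty set around each sample can make an inconsistent sampled problem consistent. We give a necessary and sufficient condition for the distribution-free guarantee behind this phenomenon. A bounded utility and a system of uncertainty sets determine a shattering dimension $d(t)$. We prove that the robust objective built from $n$ samples overestimates the expected utility, uniformly over decisions, by at most $C\int_0^1\sqrt{\min\{1,d(t)/n\}}\,dt$ in expectation. The bound has no logarithmic factors, requires no continuity, and is optimal for every dimension profile. It extends the Rudelson–Vershynin inequality from maxima to max–min processes. Conversely, when the dimension is large, no data-driven method can match the robust optimum on every feasible set. The criterion extends to every convex system of ambiguity sets, and yields the critical radius for several classes of problems. We also show that robust optimization can succeed when no smoothing of the utility satisfies a uniform law of large numbers.

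*Key words:* robust optimization, distributionally robust stochastic program, consistency, shattering dimension, chaining

*MSC2000 Subject Classification:* Primary 90C15; Secondary 60E15, 68Q32

*OR/MS subject classification:* Programming: Stochastic; Statistics: Nonparametric

## 1. Introduction

Robust Optimization (RO) protects a decision against all parameter values in a prescribed set (see Ben-Tal et al. [6]). It is often applied to a stochastic program

$$\max_{v\in V}:\ \mathbb E_{\mathbf x\sim\mu}f(v,\mathbf x),\tag{1}$$

whose distribution is known only through i.i.d. samples $\mathbf x_1,\dots,\mathbf x_n$. One assigns to each point $\mathbf x$ an uncertainty set $\mathcal Z(\mathbf x)$ that contains it, and solves

$$\max_{v\in V}:\ \frac1n\sum_{i=1}^n\underline f(v,\mathbf x_i),\qquad\text{where }\ \underline f(v,\mathbf x)\triangleq\inf_{\mathbf x'\in\mathcal Z(\mathbf x)}f(v,\mathbf x').\tag{2}$$

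Xu, Caramanis and Mannor [25] identified (2) with a Distributionally Robust Stochastic Program (DRSP) whose ambiguity set contains a kernel density estimator. They deduced that (2) is consistent for bounded equicontinuous utilities on $\mathbb R^m$, when the uncertainty sets are balls of radius $\epsilon\to0$ with $n\epsilon^m\to\infty$. Their aims were to repair sampled problems that overfit, and to say how large the uncertainty sets should be. Their theorem does not settle either question. For bounded equicontinuous utilities the unprotected sample average is already consistent (Ranga Rao [22]). Moreover, the radius $n^{-1/m}$ takes no account of the problem being solved.

Later work has supplied other sufficient conditions. Some apply to very general objectives, at a radius that deteriorates with $m$ (e.g., Mohajerin Esfahani and Kuhn [20], Bertsimas et al. [8]). Others reach smaller radii under regularity and covering assumptions on the objectives (e.g., Gao [11], Le and Malick [15]). Bertsimas et al. [7] characterize the ambiguity sets that give convergence for all suitably equicontinuous problems. See Kuhn et al. [14] for a survey.

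This paper asks which combinations of a utility and uncertainty sets rule out overfitting. The answer depends on the intervals

$$[\,\underline f(v,\mathbf x),\ f(v,\mathbf x)\,].$$

A set of points is shattered if, by varying $v$, we can place these intervals entirely above or entirely below fixed levels, in every possible pattern. Section 2 bounds a max–min process by the resulting dimension. Section 3 shows that the dimension decides whether (2) is a valid lower estimate of (1), uniformly over distributions. It also decides whether *any* method can match the robust optimum on every feasible set. Section 4 computes critical radii and separates RO from smoothing. Section 5 treats general ambiguity sets, including Wasserstein balls.

**Relationship to Learning Theory.** Without uncertainty sets the intervals are points, and our dimension is the fat-shattering dimension. That case was characterized by Alon et al. [2], following Vapnik and Chervonenkis [24]. The sharp integral bound is due to Rudelson and Vershynin [23], after Mendelson and Vershynin [19]; see also Aiyer et al. [1] for sup-norm entropy bounds.

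For $\{0,1\}$-valued utilities the intervals form a *partial concept class*, in the sense of Long [18] and Alon et al. [3]. The learning bounds in [3] imply our upper bound in that case, up to logarithmic factors. Related dimensions appear in Hu and Peale [13] and Montasser et al. [21]. Hanneke and Shaeiri [12] obtain optimal rates for adversarially robust learning of classes with finite VC dimension, whereas here the ordinary dimension is typically infinite. Xu and Mannor [26] characterize generalization by a property of the algorithm, while our criterion is a property of the problem.

The usual way to analyze a pessimistic estimate is to insert a surrogate that obeys a uniform law of large numbers. Examples are the kernel average in [25] and the margin arguments of Bartlett [5]. We show in Section 4.2 that such a surrogate need not exist. Our proof instead approximates the intervals separately at each accuracy. Successive approximations may be far apart, so ordinary chaining does not apply. The main new step, Lemma 2.3, combines them nonetheless.

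**Notation:** We write $[1:n]$ for $\{1,\dots,n\}$, $y_+$ and $y_-$ for positive and negative parts, and $\mathcal B(\mathbf x,r)$ for a closed Euclidean ball. The empirical distribution is $\mu_n$. We abbreviate $\int g\,d\mu$ to $\mu g$, and $f(v,\cdot)$ to $f_v$. The letter $C$ denotes absolute constants that may change between occurrences. Utilities are scaled to take values in $[0,1]$. All functions and suprema that we integrate are assumed measurable.

## 2. A maximal inequality for robust optimization

In this section the samples are fixed, so that each decision is represented by a box

$$B_v=\prod_{i=1}^n[a_{v,i},b_{v,i}]\subseteq[0,1]^n .$$

For $t>0$, a set $I\subseteq[1:n]$ is *$t$-shattered* if there are levels $(s_i)_{i\in I}$ such that, for every $S\subseteq I$, some $v\in V$ satisfies

$$a_{v,i}\ge s_i+t\quad(i\in S),\qquad\qquad b_{v,i}\le s_i\quad(i\in I\setminus S).\tag{3}$$

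The *interval dimension* $d(t)$ is the largest size of a $t$-shattered set. It is nonincreasing in $t$.

**THEOREM 2.1** *Let $\{B_v\}_{v\in V}$ be a non-empty family of boxes in $[0,1]^n$, and let $\boldsymbol\sigma$ be uniform on $\{-1,1\}^n$. Then*

$$\mathbb E\,\sup_{v\in V}\ \min_{\mathbf z\in B_v}\langle\boldsymbol\sigma,\mathbf z\rangle\ \le\ C\sqrt n\int_0^1\sqrt{d(t)}\,dt .$$

The proof uses three lemmas. The first two construct small sets that pass near every box. The third turns such sets into a bound on the process.

A *pattern* is an element $h\in\{-1,1,*\}^n$. A family of patterns shatters $I$ if every element of $\{-1,1\}^I$ is the restriction of a member of the family. In particular, it shatters $\emptyset$ exactly when it is non-empty. Its dimension is the largest size of a shattered set. For $p\in\{-1,1\}^n$, let

$$\operatorname{err}(h,p)\triangleq|\{i:h_i=-p_i\}|.$$

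If the dimension is zero, no coordinate receives both signs, so a single $p$ makes no error on any member.

The next lemma adapts the halving of shattered sets used by Alon et al. [3]. We weight the sets in order to remove the dependence on $n$.

**LEMMA 2.1** *Let $\mathcal H$ be a non-empty family of patterns of dimension at most $d$, where $d\ge1$, and let $\tau\in(0,1)$. There is a random set $\mathcal N\subseteq\{-1,1\}^n$ that always satisfies $\log|\mathcal N|\le10d\log^2(e/\tau)$, and for which*

$$\mathbb E\min_{p\in\mathcal N}\operatorname{err}(h,p)\le3\tau n\qquad\text{for every }h\in\mathcal H .$$

PROOF. Put $q=d/(\tau n)$. For $\mathcal F\subseteq\mathcal H$, let $\Phi(\mathcal F)$ be the sum of $q^{|I|}$ over the sets $I$ shattered by $\mathcal F$. If $\mathcal F$ is non-empty, then

$$1\le\Phi(\mathcal F)\le\sum_{j=0}^d\frac{(nq)^j}{j!}\le(e/\tau)^d.\tag{4}$$

Let $\mathcal F_i^\pm=\{h\in\mathcal F:h_i=\pm1\}$, and let $\Phi_i(\mathcal F)$ be the total weight of the sets shattered by both of these families. By inclusion and exclusion,

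$$\Phi(\mathcal F_i^+)+\Phi(\mathcal F_i^-)\le\Phi(\mathcal F)+\Phi_i(\mathcal F).$$

If both families shatter $I$, then $i\notin I$ and $\mathcal F$ shatters $I\cup\{i\}$. Hence $q\sum_i\Phi_i(\mathcal F)\le d\,\Phi(\mathcal F)$.

Call $i$ *ambiguous* for $\mathcal F$ if $\Phi_i(\mathcal F)>\Phi(\mathcal F)/2$. At most $2d/q=2\tau n$ coordinates are ambiguous. Define $p^{\mathcal F}_i$ to be the sign whose subfamily has the larger value of $\Phi$, with ties going to $+1$. If $i$ is not ambiguous, the subfamily with the opposite sign has value at most $\frac34\Phi(\mathcal F)$.

Let $L=\lceil4d\log(e/\tau)\rceil$ and $M=\lceil L/\tau\rceil$. Draw $i_1,\dots,i_M$ independently and uniformly from $[1:n]$. Given $h\in\mathcal H$, start with $\mathcal F=\mathcal H$ and process these coordinates in order. Whenever the current coordinate $i$ is not ambiguous and $h_i=-p_i^{\mathcal F}$, replace $\mathcal F$ by the subfamily that agrees with $h$ at $i$. The family always contains $h$, so by (4) there are at most $L$ updates.

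Let $\mathcal N$ consist of all vectors $p^{\mathcal F}$ that arise in this procedure, for any $h$ and at any time. Given $i_1,\dots,i_M$, the current family is determined by the past update times. Therefore

$$|\mathcal N|\le\sum_{j\le L}\binom Mj\le(2e/\tau)^L,$$

which gives the size bound.

For fixed $h$, the conditional probability of an update at each step is at least $\operatorname{err}(h,p^{\mathcal F})/n-2\tau$. The expected number of updates is at most $L$. Thus the expected error, averaged over the $M$ steps, is at most $2\tau n+nL/M\le3\tau n$. □

We pass from patterns to boxes by bisection. For $j\ge1$ set $r_j=(2/3)^j$ and $d_j=d(r_j)$. Define $\omega(0)=0$ and

$$\omega(x)=x\log^2(e/x^2)\quad(0<x<1),\qquad\qquad\omega(x)=1/x\quad(x\ge1).$$

Below, $\operatorname{dist}$ is the smallest Euclidean distance between points of two sets.

**LEMMA 2.2** *Suppose that $d(\cdot)$ is not identically zero. For every $u>0$ there are a number $H$ and a random finite set $\mathcal N\subset\mathbb R^n$, with $\log|\mathcal N|\le H$, such that for every $v$,*

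$$uH+\frac1u\,\mathbb E\operatorname{dist}^2(B_v,\mathcal N)\le118\sqrt n\sum_{j\ge1}r_j\sqrt{d_j}\ \omega\!\left(\frac u{r_j}\sqrt{\frac{d_j}n}\right).$$

PROOF. Let $x_j=(u/r_j)\sqrt{d_j/n}$. This sequence tends to infinity. Let $J$ be the first index with $x_J\ge1$.

For $j<J$ and $\mathbf y\in\mathbb R^n$, associate with each $v$ the pattern

$$h_i=\begin{cases}1&\text{if }a_{v,i}\ge y_i+r_j,\\-1&\text{if }b_{v,i}\le y_i-r_j,\\ *&\text{otherwise.}\end{cases}$$

These patterns have dimension at most $d_j$. Let $\mathcal N_{j,\mathbf y}$ be the random set of Lemma 2.1 with $\tau=x_j^2$. If $d_j=0$, take instead a single vector that makes no errors. Only finitely many pairs $(j,\mathbf y)$ can occur below, and we draw their sets independently.

Start from $\mathbf y^0=\mathbf 0$, and allow the moves

$$\mathbf y^j=\mathbf y^{j-1}+r_jp,\qquad p\in\mathcal N_{j,\mathbf y^{j-1}}.$$

Let $\mathcal N$ be the set of reachable vectors $\mathbf y^{J-1}$. We may take $H=10\sum_{j<J}d_j\log^2(e/x_j^2)$, omitting the terms with $d_j=0$.

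Fix $v$, and at each step choose a $p$ with the fewest errors on the pattern of $v$. Let $\delta_i^j$ be the distance from $y_i^j$ to $[a_{v,i},b_{v,i}]$. Initially $\delta_i^0\le3r_1$.

Suppose that $\delta_i^{j-1}\le3r_j$ and that step $j$ makes no error at $i$. If $h_i\ne*$, the step reduces the distance by $r_j$. If $h_i=*$, the distance was less than $r_j$ before the step. In both cases $\delta_i^j\le2r_j=3r_{j+1}$.

A coordinate with no errors therefore ends within distance $3r_J$. A coordinate whose first error occurs at step $j$ ends within $3r_j+\sum_{l\ge j}r_l=6r_j$. The sets used at step $j$ are independent of $\mathbf y^{j-1}$, so that step makes at most $3x_j^2n$ errors in expectation. Hence

$$\mathbb E\operatorname{dist}^2(B_v,\mathcal N)\le9nr_J^2+108n\sum_{j<J}r_j^2x_j^2 .$$

The claim follows from the identities $ud_j=nr_j^2x_j^2/u=x_jr_j\sqrt{nd_j}$ and $nr_J^2/u=r_J\sqrt{nd_J}/x_J$. □

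Two points near the same box need not be near each other. So the increments of a chain built from Lemma 2.2 can be large, and their quadratic cost must be paid for in some other way.

We let each step of the chain lag behind its target by a signed quadratic term. A movement inside the box toward the worst-case corner then pays its own cost, and also the cost of earlier movements away from that corner. If two successive approximations disagree strongly, we stop between them. This last rule is reminiscent of Lepskii's method [16].

Fix $u_0\ge1$ and put $u_k=16^{-k}u_0$. Given real numbers $y_0=0,y_1,\dots,y_K$, let $\Delta_k=y_k-y_{k-1}$. Let $T$ be the first $k\ge1$ with $|\Delta_k|>u_k$, and set $T=\infty$ if there is none. Define

$$\psi_k=\begin{cases}\Delta_k-\dfrac{\Delta_k|\Delta_k|}{48u_k}&\text{if }k<T,\\[2mm]\operatorname{sign}(\Delta_k)\,u_k/2&\text{if }k=T,\\[1mm]0&\text{if }k>T.\end{cases}$$

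Note that $\psi_k$ depends only on $y_1,\dots,y_k$.

**LEMMA 2.3** *Let $z\in[-1,1]$, $\sigma\in\{-1,1\}$, and $e_k=(\sigma(z-y_k))_+$. Then*

$$\sigma z\le\sum_{k=1}^K\Big(\sigma\psi_k-\frac{\psi_k^2}{96u_k}\Big)+1920\sum_{k=0}^K\frac{e_k^2}{u_k}+u_K .$$

PROOF. Changing the sign of every $y_k$ changes the sign of every $\psi_k$, so we may assume $\sigma=1$. Put

$$w_k=y_k-z,\qquad p_k=(w_k)_+,\qquad G_k=\psi_k-\frac{\psi_k^2}{96u_k},\qquad\Lambda_k=w_k-\frac{p_k^2}{12u_k}.$$

Then $w_k=p_k-e_k$ and $w_0=-z$. We need a lower bound on $w_0+\sum_kG_k$.

For $1\le k<T$ we have $|\psi_k|\le|\Delta_k|$. We also have $(\Delta_k)_+\le p_k+e_{k-1}$ and $p_{k-1}\le p_k+(\Delta_k)_-$. Therefore

$$G_k-\Delta_k\ \ge\ \frac{(\Delta_k)_-^2-3(\Delta_k)_+^2}{96u_k}\ \ge\ \frac{\frac12p_{k-1}^2-7p_k^2-6e_{k-1}^2}{96u_k}.$$

Since $u_{k-1}=16u_k$, this gives

$$G_k\ge\Lambda_k-\Lambda_{k-1}-e_{k-1}^2/u_{k-1}.\tag{5}$$

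Let $\ell$ be the least $k\ge0$ such that $k=K$, or $|w_k|>2u_{k+1}$, or $k+1=T$. Then $\ell<T$. Moreover $|w_\ell|\le3u_\ell$. This is clear for $\ell=0$, and otherwise it follows from $|w_{\ell-1}|\le2u_\ell$ and $|\Delta_\ell|\le u_\ell$. Consequently $\Lambda_\ell\ge\frac34p_\ell-e_\ell$.

Summing (5) over $k\le\ell$ and using $\Lambda_0\le w_0$, we obtain

$$w_0+\sum_{k=1}^KG_k\ge Q-\sum_{k<\ell}\frac{e_k^2}{u_k},\qquad\text{where }\ Q\triangleq\tfrac34p_\ell-e_\ell+\sum_{k>\ell}G_k .$$

It remains to show that $Q\ge-u_K-1920\sum_{k\ge\ell}e_k^2/u_k$.

If $\ell=K$, this follows from $e_K\le u_K+e_K^2/u_K$. Otherwise write $u=u_{\ell+1}$. Since $|\psi_k|\le u_k$, we have $\sum_{k>\ell}G_k\ge-\frac{97}{96}\cdot\frac{16}{15}u\ge-1.1u$. There are three cases.

1. If $e_\ell\ge u/10$, then $Q\ge-12e_\ell\ge-120e_\ell^2/u=-1920e_\ell^2/u_\ell$.

2. If $e_\ell<u/10\le e_{\ell+1}$, then $Q\ge-1.2u\ge-120e_{\ell+1}^2/u_{\ell+1}$.

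3. Suppose that $e_\ell$ and $e_{\ell+1}$ are both less than $u/10$. If $|w_\ell|>2u$, then $p_\ell>2u$ and $Q\ge1.5u-1.1u>0$. If not, then $T=\ell+1$, and the sum in $Q$ equals $G_T$. When $\Delta_T>u$, we get $Q\ge-u/10+u/2-u/384>0$. When $\Delta_T<-u$, we have $w_\ell=w_{\ell+1}-\Delta_T>0.9u$, so $Q\ge0.675u-u/2-u/384>0$. □

PROOF OF THEOREM 2.1. We may assume that $V$ is finite, by retaining one nearly optimal $v$ for each $\boldsymbol\sigma$. If $d(\cdot)$ vanishes identically, then $\max_va_{v,i}\le\min_vb_{v,i}$ for every $i$. The boxes then have a common point, and the expectation is at most zero. We therefore assume that $d(\cdot)$ does not vanish identically.

For $k\in[1:K]$, let $\mathcal N_k$ and $H_k$ be given by Lemma 2.2 with $u=u_k$, independently of $\boldsymbol\sigma$. Let $v(\boldsymbol\sigma)$ attain the supremum. Let $\mathbf z$ be the corner of its box with $z_i=a_{v(\boldsymbol\sigma),i}$ when $\sigma_i=1$, and $z_i=b_{v(\boldsymbol\sigma),i}$ otherwise. Set $\mathbf y_0=\mathbf 0$, and let $\mathbf y_k$ be a point of $\mathcal N_k$ nearest to the box.

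The quantity $(\sigma_i(z_i-y_{k,i}))_+$ is at most the distance from $y_{k,i}$ to the $i$th interval of the box. Applying Lemma 2.3 in each coordinate gives

$$\langle\boldsymbol\sigma,\mathbf z\rangle\le\sum_{k=1}^K\Big(\langle\boldsymbol\sigma,\boldsymbol\psi_k\rangle-\frac{\|\boldsymbol\psi_k\|_2^2}{96u_k}\Big)+1920\sum_{k=1}^K\frac{\operatorname{dist}^2(B_{v(\boldsymbol\sigma)},\mathcal N_k)}{u_k}+\frac{1920n}{u_0}+nu_K.\tag{6}$$

For a fixed vector $\boldsymbol\psi$ and $\theta>0$, we have $\mathbb E\exp(\theta\langle\boldsymbol\sigma,\boldsymbol\psi\rangle-\theta^2\|\boldsymbol\psi\|_2^2/2)\le1$. Jensen's inequality yields the standard offset bound (cf. Liang et al. [17]): for a finite set $\Psi$,

$$\mathbb E\max_{\boldsymbol\psi\in\Psi}\Big(\langle\boldsymbol\sigma,\boldsymbol\psi\rangle-\frac\theta2\|\boldsymbol\psi\|_2^2\Big)\le\frac{\log|\Psi|}\theta .$$

Given the sets $\mathcal N_j$, the vector $\boldsymbol\psi_k$ ranges over a fixed set of at most $\exp(H_1+\dots+H_k)$ vectors. Taking $\theta=1/(48u_k)$, the first sum in (6) has expectation at most

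$$48\sum_ku_k(H_1+\dots+H_k)\le52\sum_ku_kH_k .$$

Since $v(\boldsymbol\sigma)$ is independent of the sets $\mathcal N_k$, Lemma 2.2 applies conditionally on $\boldsymbol\sigma$. Thus

$$\mathbb E\langle\boldsymbol\sigma,\mathbf z\rangle\le C\sqrt n\sum_{j\ge1}r_j\sqrt{d_j}\sum_{k=1}^K\omega\!\left(\frac{u_k}{r_j}\sqrt{\frac{d_j}n}\right)+\frac{1920n}{u_0}+nu_K .$$

The inner sum is bounded by $\sup_{x>0}\sum_{k\in\mathbb Z}\omega(16^kx)$, which is a finite absolute constant. Let $K\to\infty$ and then $u_0\to\infty$. Finally, $r_j-r_{j+1}=r_j/3$ and $d(\cdot)$ is nonincreasing, so $\sum_jr_j\sqrt{d_j}\le3\int_0^1\sqrt{d(t)}\,dt$. □

When every box is a point, we recover the Rademacher form of the theorem of Rudelson and Vershynin [23]. That theorem was not used in the proof.

**COROLLARY 2.1** *If $A\subseteq[0,1]^n$ has fat-shattering dimension $d(t)$, then $\mathbb E\sup_{\mathbf z\in A}\langle\boldsymbol\sigma,\mathbf z\rangle\le C\sqrt n\int_0^1\sqrt{d(t)}\,dt$.*

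## 3. A criterion for consistency

We return to the sampled problem. Let $\mathcal X$ be the set in which the samples lie. The uncertainty sets may extend beyond $\mathcal X$. From now on, $d(t)$ is the supremum of the sizes of finite subsets of $\mathcal X$ that are $t$-shattered, in the sense of (3), by the intervals $[\underline f(v,\mathbf x),f(v,\mathbf x)]$. The levels of a shattered set necessarily lie in $[0,1-t]$.

We compare this dimension with two quantities. The *optimism* of RO is

$$\Gamma_n\triangleq\sup_\mu\ \mathbb E\sup_{v\in V}\big(\mu_n\underline f_v-\mu f_v\big),$$

where $\mu$ ranges over all distributions on $\mathcal X$. By McDiarmid's inequality (see Boucheron et al. [9]), with probability at least $1-\beta$ every decision satisfies

$$\mu f_v\ge\mu_n\underline f_v-\Gamma_n-\sqrt{\log(1/\beta)/(2n)}.$$

The second quantity measures what an arbitrary method can achieve:

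$$R_n\triangleq\sup_{\emptyset\ne W\subseteq V}\ \inf_{\hat v}\ \sup_\mu\ \Big(\sup_{v\in W}\mu\underline f_v-\mathbb E\,\mu f_{\hat v}\Big).$$

Here $\hat v$ ranges over all rules, possibly randomized, that select an element of the feasible set $W$ from $n$ samples. The rule is credited with its true utility, and only has to match the best robust utility. The supremum over $W$ prevents one dominant decision from making the problem trivial, much as in the notion of nontrivial consistency in [24].

**THEOREM 3.1** *For every utility, every system of uncertainty sets, and every $n$,*

$$R_n\le\Gamma_n\le C\int_0^1\sqrt{\min\{1,d(t)/n\}}\,dt .\tag{7}$$

*The rule that solves (2) over $W$ to accuracy $\eta$ has regret at most $\Gamma_n+\eta$. Conversely,*

$$R_n\ge t/2\qquad\text{whenever }d(t)\ge20n/t^2.\tag{8}$$

PROOF. The upper bound follows from a symmetrization that produces exactly the process of Theorem 2.1. Let $\mathbf x_1',\dots,\mathbf x_n'$ be an independent copy of the sample. By Jensen's inequality,

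$$n\,\mathbb E\sup_v(\mu_n\underline f_v-\mu f_v)\le\mathbb E\sup_v\sum_{i=1}^n\big(\underline f(v,\mathbf x_i)-f(v,\mathbf x_i')\big).$$

Exchange $\mathbf x_i$ and $\mathbf x_i'$ whenever $\sigma_i=-1$. This preserves the joint distribution, and turns the sum into

$$\min_{\mathbf z\in B_v}\langle\boldsymbol\sigma,\mathbf z\rangle+\min_{\mathbf z\in B_v'}\langle-\boldsymbol\sigma,\mathbf z\rangle,$$

where $B_v$ and $B_v'$ are the boxes of the two samples.

Two copies of one point cannot both belong to a shattered set, since one interval cannot lie below the lower level and above the higher one. Each family of boxes therefore has dimension at most $\min\{n,d(t)\}$. Theorem 2.1 now gives the second inequality in (7). This argument applies to any family of intervals in $[0,1]$, whether or not it comes from uncertainty sets.

Let $\hat v$ solve (2) over $W$ to accuracy $\eta$. For every $v\in W$,

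$$\mathbb E\,\mu f_{\hat v}\ge\mathbb E\,\mu_n\underline f_{\hat v}-\Gamma_n\ge\mu\underline f_v-\eta-\Gamma_n .$$

This proves the regret bound, and hence $R_n\le\Gamma_n$.

For (8), take $D\ge20n/t^2$ points that are $t$-shattered, and regard their levels as a function $s$. Let $v_S$ be a decision that realizes the subset $S$ in (3). Put $N=\lceil4n/t\rceil\le5n/t$ and $W=\{v_S:|S|\le N\}$.

Draw $N$ of the $D$ points independently and uniformly, and let $\mu$ be their empirical distribution. Taking $S$ to be the support of $\mu$ shows that $\sup_{v\in W}\mu\underline f_v\ge\mu s+t$. On the other hand, any output $v_{\hat S}\in W$ has true utility at most $\mu s+\mu(\hat S)$.

A sample of size $n$ from $\mu$ reveals at most $n$ of the $N$ draws. Conditionally on what is revealed, each remaining draw falls in $\hat S$ with probability at most $N/D$. Hence

$$\mathbb E\,\mu(\hat S)\le n/N+N/D\le t/2 .$$

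Every rule thus has regret at least $t/2$ on average over $\mu$, and so for some $\mu$. □

We now let the uncertainty sets $\mathcal Z_n$ vary with the sample size, and write $d_n$ for their dimension. We call the sequence *safe* if $\limsup_n\Gamma_n(f,\mathcal Z_n)\le0$.

**THEOREM 3.2** *The following statements are equivalent.*

*(i) $d_n(t)/n\to0$ for every $t>0$.*

*(ii) RO is safe with any fixed fraction of the data: $\limsup_n\Gamma_{\lceil\kappa n\rceil}(f,\mathcal Z_n)\le0$ for every $\kappa>0$.*

*(iii) Some method matches the robust optimum with any fixed fraction of the data: $\limsup_nR_{\lceil\kappa n\rceil}(f,\mathcal Z_n)\le0$ for every $\kappa>0$.*

*(iv) RO is safe for every risk attitude: $\limsup_n\Gamma_n(\varphi\circ f,\mathcal Z_n)\le0$ for every continuous nondecreasing $\varphi:[0,1]\to[0,1]$.*

*In particular, a fixed system of uncertainty sets is safe if and only if $d(t)<\infty$ for all $t>0$.*

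PROOF. By (7) and dominated convergence, (i) implies (ii), and (ii) implies (iii). If (i) fails, there are $t,\eta>0$ with $d_n(t)\ge\eta n$ for infinitely many $n$. Then (8) contradicts (iii) for $\kappa=\eta t^2/40$.

Next we show that (i) implies (iv). The map $\varphi$ commutes with the infimum in (2). Given $t$, choose $t'>0$ such that $|y-y'|<t'$ implies $|\varphi(y)-\varphi(y')|<t$. A set that is $t$-shattered for $\varphi\circ f$ with levels $s_i$ is $t'$-shattered for $f$ with levels $\max\{y:\varphi(y)\le s_i\}$. So $\varphi\circ f$ inherits (i), and (7) gives (iv).

For the converse we use the following observation. The levels of a $t$-shattered set fall in at most $2/t$ of the intervals $[jt/2,(j+1)t/2)$. Hence

$$\text{at least a fraction }t/2\text{ of its points are }(t/2)\text{-shattered at one common level }s,\tag{9}$$

where $s$ is a multiple of $t/2$.

Suppose that $d_n(t)\ge\eta n$ infinitely often. Along a subsequence, the level $s$ in (9) is constant. Take $\varphi(y)=\min\{1,2(y-s)_+/t\}$, and let $\mu$ be uniform on $D=\lceil\eta tn/2\rceil$ of the points in (9). For $\varphi\circ f$, some decision has robust utility one at each sampled point, and true utility zero at each of the other points. The optimism is therefore at least the expected unsampled mass, $(1-1/D)^n$. This tends to $e^{-2/(\eta t)}>0$, so (iv) fails.

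The last assertion follows directly from (7) and (8). □

Safety implies convergence to the optimum of (1), provided that robustness eventually costs nothing for nearly optimal decisions.

**COROLLARY 3.1** *Let $\mathcal Z_n(\mathbf x)$ be the ball of radius $\epsilon_n\to0$ around $\mathbf x$ in a separable normed space, and suppose that (i) holds for every bounded $\mathcal X$. Let $\mu$ be any distribution for which the optimal value $J^*$ of (1) is approached by decisions $v$ with $f_v$ lower semicontinuous at $\mu$-almost every point. If $v(n)$ solves (2) to accuracy $o(1)$, then almost surely $\mu f_{v(n)}\to J^*$, and the optimal value $J_n$ of (2) tends to $J^*$.*

PROOF. Let $Y_n=\sup_v(\mu_n\underline f_v-\mu f_v)$. For a bounded set $K$,

$$Y_n\le\sup_v\big(\mu_n(\underline f_v\mathbf 1_K)-\mu(f_v\mathbf 1_K)\big)+\mu_n(K^c).$$

The truncated intervals shatter only points of $K$. By (7), $\limsup_n\mathbb EY_n\le\mu(K^c)$, which can be made arbitrarily small. McDiarmid's inequality and the Borel–Cantelli lemma give $\limsup_nY_n\le0$ almost surely.

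For each decision in a maximizing sequence as in the statement, $\mu\underline f_v\to\mu f_v$ by dominated convergence. Hoeffding's inequality and the Borel–Cantelli lemma then give $\liminf_nJ_n\ge J^*$ almost surely. Both conclusions follow from $J^*\ge\mu f_{v(n)}\ge J_n-Y_n-o(1)$. □

**REMARK 3.1** For chance constraints, (7) has the right order for each individual problem. If $f$ takes values in $\{0,1\}$, then $d(t)$ equals a constant $d$ on $(0,1]$. For $d\ge2$,

$$\tfrac18\min\{1,\sqrt{d/n}\}\le\Gamma_n\le C\min\{1,\sqrt{d/n}\}.\tag{10}$$

For the lower bound we may assume that $d$ is finite. Let $\mu$ be uniform on $d$ shattered points. The optimism is at least the expected total variation distance between $\mu_n$ and $\mu$. This equals $(d/2n)\,\mathbb E|Y|$, where $Y$ is a centered binomial variable with variance $\varsigma^2\ge n/(2d)$. Since $\mathbb EY^4\le3\varsigma^4+\varsigma^2$, Hölder's inequality gives $\mathbb E|Y|\ge\frac12\min\{\varsigma,\varsigma^2\}$, and (10) follows.

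**REMARK 3.2** For real-valued utilities, (7) is the best possible bound in terms of the dimension. Let $D:(0,1]\to\{2,3,\dots\}$ be nonincreasing, and let $D_k$ be the largest power of two not exceeding $D(2^{1-k})$. On $[0,1)$, take singleton uncertainty sets and all utilities $\sum_{k\ge1}2^{-k}\mathbf 1_{A_k}$, where $A_k$ is a union of dyadic cells of length $1/D_k$.

The values at two points of one such cell differ by at most $2^{-k}$. Hence $d(t)\le D_k\le D(t)$ for $2^{-k}<t\le2^{1-k}$. Under the uniform distribution, the sets $A_k$ can be optimized separately. Remark 3.1 then gives

$$\Gamma_n\ge\frac18\sum_k2^{-k}\min\{1,\sqrt{D_k/n}\}\ge\frac1C\int_0^1\sqrt{\min\{1,D(t)/n\}}\,dt.$$

**REMARK 3.3** The necessity statements concern guarantees that hold uniformly over distributions. A particular $\mu$ may need less robustness. Also, for an individual real-valued problem, (7) and (8) determine the sample size needed for accuracy $t$ only up to powers of $t$ and a constant change of scale in $d(\cdot)$.

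## 4. Implications of Theorems 3.1 and 3.2

We first use the criterion to choose the radius of the uncertainty sets. We then show that smoothing cannot account for it.

### 4.1 Critical Radii.

Let $\mathcal X$ be the Euclidean unit ball, and let $\mathcal Z_n(\mathbf x)=\mathcal B(\mathbf x,\epsilon_n)$ with $\epsilon_n\in(0,1]$. In each case below, $f_v$ ranges over all Borel functions into $[0,1]$ of the stated type. The sufficient condition therefore applies to any problem whose utilities are of that type.

**COROLLARY 4.1** *For each of the following classes, RO is safe if and only if $n\epsilon_n^{\,a}\to\infty$.*

| | Utilities | Exponent $a$ |
|---|---|---|
| (a) | arbitrary, on $\mathbb R^m$ | $m$ |
| (b) | coordinatewise nondecreasing, on $\mathbb R^m$, $m\ge2$ | $m-1$ |
| (c) | quasi-concave, or quasi-convex, on $\mathbb R^m$, $m\ge2$ | $(m-1)/2$ |
| (d) | arbitrary functions of $k$ continuous linear forms, on an infinite-dimensional Hilbert space | $\max\{k,2\}$ |

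*In (d) the linear forms may depend on the decision. The condition in (d) is also sufficient on $\mathbb R^m$, uniformly in $m$.*

PROOF. Let $D(\epsilon)$ be the dimension of the indicator functions in the class. Each class is closed under composition with nondecreasing maps. Thus safety is equivalent to statement (iv) of Theorem 3.2, and (9) gives $D(\epsilon_n)\le d_n(t)\le2D(\epsilon_n)/t$ for $t\le1$. It suffices to show that $D(\epsilon)$ is of order $\epsilon^{-a}$, with constants depending on $m$ in (a)–(c) and only on $k$ in (d).

(a) A finite set is shattered exactly when its pairwise distances exceed $\epsilon$.

(b) Project a shattered set along the vector $(1,\dots,1)$. If two projections were within distance $\epsilon$, one of the two points would dominate a point in the ball around the other. This would exclude one of the required patterns. So the projections are $\epsilon$-separated in dimension $m-1$.

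Conversely, take points of the hyperplane $\sum_jx_j=0$ at pairwise distances greater than $(1+\sqrt m)\epsilon$. None of them dominates a point in the ball around another. They are therefore shattered by unions of the sets $\mathcal B(\mathbf x_i,\epsilon)+\mathbb R^m_+$.

(c) For either class, a finite set is shattered exactly when each of its points is at distance greater than $\epsilon$ from the convex hull of the others. Points of the unit sphere at pairwise distances greater than $\sqrt{2\epsilon}$ have this property.

For the upper bound we follow an idea of Dudley [10]. Choose unit vectors $\mathbf w_j$ with $\langle\mathbf w_j,\mathbf x_j-\mathbf x_i\rangle>\epsilon$ for all $i\ne j$. Choose $\lambda_j\ge1$ so that $\mathbf y_j=\mathbf x_j+\lambda_j\mathbf w_j$ has norm $2$. Then

$$\langle\mathbf y_j-\mathbf y_i,\mathbf x_j-\mathbf x_i\rangle\ge\|\mathbf x_j-\mathbf x_i\|_2^2+2\epsilon,$$

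so $\|\mathbf y_j-\mathbf y_i\|_2\ge2\sqrt{2\epsilon}$. A sphere of radius $2$ contains $O(\epsilon^{-(m-1)/2})$ such points.

(d) Part (a), applied in a $k$-dimensional subspace, gives a lower bound of order $\epsilon^{-k}$. Half-spaces shatter any $\lfloor\epsilon^{-2}\rfloor$ orthonormal vectors.

Conversely, suppose that $\mathbf x_1,\dots,\mathbf x_D$ are shattered. For each subset $S$ there is a linear map $P$ into $\mathbb R^k$, of norm at most one, with $\|P\mathbf x_i-P\mathbf x_j\|_2>\epsilon$ whenever $i\in S$ and $j\notin S$.

The set $\{(\langle\mathbf w,\mathbf x_i\rangle)_{i\le D}:\|\mathbf w\|_2\le1\}$ has Gaussian width at most $\sqrt D$. By Sudakov's inequality [9], it has an $\eta\sqrt D$-net of size at most $\exp(C/\eta^2)$. Take $\eta=\epsilon/(12\sqrt k)$ and approximate each of the $k$ coordinates of $P$. We obtain at most $\exp(Ck^2/\epsilon^2)$ lists $(\mathbf y_i)_{i\le D}$. For every $P$, one of these lists satisfies $\|P\mathbf x_i-\mathbf y_i\|_2\le\epsilon/3$ for all but $D/16$ indices.

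Partition the ball of radius $2$ in $\mathbb R^k$ into $O(\epsilon^{-k})$ cells of diameter at most $\epsilon/3$. Among the remaining indices, membership in $S$ depends only on the cell of $\mathbf y_i$. So $S$ is specified by a list, a labeling of the cells, and at most $D/16$ exceptions. Since $\sum_{j\le D/16}\binom Dj\le2^{D/2}$,

$$2^D\le2^{D/2}\exp\big(O(\epsilon^{-2}+\epsilon^{-k})\big),$$

which gives the upper bound. □

Case (a) shows that the radius condition of [25] is exactly what is needed for safety when the utility has no structure. Combined with Corollary 3.1, it recovers their consistency theorem with lower semicontinuity in place of equicontinuity, and without a density. The same packing argument applies to their $\ell_\infty$ balls.

Case (c) includes the event that a linear program with uncertain right-hand side has a feasible recourse within a given budget. Case (d) includes linear classifiers and regressors with bounded losses, with no bound on their coefficients.

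**EXAMPLE 4.1 (Markov policies)** Let $\mathbf x=(\mathbf x^1,\dots,\mathbf x^T)\in[0,1]^{mT}$ be a sample path. At stage $j$, an action is chosen from a finite set as an arbitrary Borel function of $\mathbf x^j$ and the earlier actions. The utility is $U(\mathbf a,\mathbf x)$, where $\mathbf a$ is the action sequence and $U$ is uniformly continuous in $\mathbf x$. The unprotected sampled problem overfits, since a policy can recognize a sampled path from its first stage. With $\ell_\infty$ balls, the condition $n\epsilon_n^m\to\infty$, $\epsilon_n\to0$ suffices for consistency, although the paths have dimension $mT$.

To see this, divide each stage's space into $O(\epsilon^{-m})$ cubes of side at most $\epsilon$. For each stage and cube, record which maps from earlier actions to current actions the policy uses there. There are $\exp(O(\epsilon^{-m}))$ possible records.

The record determines the minimum of $U(\mathbf a,\mathbf x)$ over the action sequences that the policy produces on the product of cubes containing $\mathbf x$. For small $\epsilon$, this minimum lies in $(\underline f(v,\mathbf x)-t,\,f(v,\mathbf x)]$. The record thus determines the subset $S$ in (3), and $d(t)=O(\epsilon^{-m})$.

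Finally, any policy can be changed on a set of arbitrarily small probability so that it is locally constant almost everywhere. Corollary 3.1 therefore applies to every distribution of paths.

### 4.2 Robustness and Smoothing.

Call $\tilde f$ a *smoothing* of $f$ if

$$\inf_{\mathbf x'\in\mathcal Z(\mathbf x)}f(v,\mathbf x')\le\tilde f(v,\mathbf x)\le\sup_{\mathbf x'\in\mathcal Z(\mathbf x)}f(v,\mathbf x').$$

This includes the average of $f_v$ against any kernel supported on the uncertainty set, even one that depends on $v$ and $n$. It also includes every surrogate between $\underline f$ and $f$. The argument of [25] uses the uniform kernel.

**THEOREM 4.1** *There are a constant $c>0$ and a $\{0,1\}$-valued utility on $\mathbb R$, with countably many decisions and $\mathcal Z(x)=[x-1,x+1]$, such that $\Gamma_n\le C/\sqrt n$, while every smoothing satisfies*

$$\sup_\mu\ \mathbb E\sup_v\big(\mu_n\tilde f_v-\mu\tilde f_v\big)\ge c\qquad\text{for every }n.$$

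PROOF. We combine two published results.

(A) For arbitrarily large $N$ there is a family $\mathcal H_N\subseteq\{-1,1,*\}^N$ of dimension one with the following property. If a set $\mathcal N$ contains, for each $h\in\mathcal H_N$, a sign vector $p$ with $\operatorname{err}(h,p)=0$, then $\log|\mathcal N|\ge(\log N)^{2-o(1)}$. This is due to Alon et al. [3], using Balodis et al. [4].

(B) There is an absolute constant $t_0>0$ with the following property. A subset of $[0,1]^N$ whose fat-shattering dimension at scale $t_0$ is at most $D$, where $1\le D\le N$, can be covered by $\exp(CD\log^{3/2}(eN))$ sup-norm balls of radius $1/4$. This is a special case of [23, Theorem 4.4].

Place the families $\mathcal H_N$ on disjoint blocks of positive integers, and extend each pattern by $*$ outside its block. Their union has dimension one, and we take it as the set of decisions. Let $f(h,\cdot)$ be the indicator of

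$$\bigcup_{i:\,h_i=1}[4i-1,4i+1]\ \cup\bigcup_{i:\,h_i=*}[4i-\tfrac12,4i+\tfrac12].$$

Then $\underline f(h,x)=1$ exactly when $x=4i$ and $h_i=1$. Also, $f(h,4i)=0$ exactly when $h_i=-1$. Hence $d(t)\le1$, and (7) gives $\Gamma_n\le C/\sqrt n$.

Every smoothing has $\tilde f(h,4i)=1$ when $h_i=1$, and $\tilde f(h,4i)=0$ when $h_i=-1$. Suppose that its fat-shattering dimension at scale $t_0$ were at most some finite $D\ge1$. Apply (B) on the block of size $N$, and round the centers of the balls at $1/2$. This gives a set as in (A) with $\log|\mathcal N|\le CD\log^{3/2}(eN)$, which is impossible for large $N$.

The dimension of $\tilde f$ at scale $t_0$ is therefore infinite. Apply (8) to $\tilde f$ with singleton uncertainty sets to obtain the claim with $c=t_0/2$. □

## 5. Extensions: Coupled Uncertainty and General Ambiguity Sets

In (2) the samples are perturbed separately. Many models instead share one perturbation budget among the samples, or change their weights. The criterion extends to these models through convexity.

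Assign to each finitely supported distribution $\nu$ on $\mathcal X$ an ambiguity set $\mathcal D(\nu)$ that contains $\nu$. Call the system *convex* if

$$\lambda\mathcal D(\nu)+(1-\lambda)\mathcal D(\nu')\subseteq\mathcal D(\lambda\nu+(1-\lambda)\nu')\qquad(0\le\lambda\le1).$$

Balls of a fixed radius have this property for Wasserstein distances of every order, for $\phi$-divergences, and for integral probability metrics. Put

$$\rho_v(\nu)=\inf_{\nu'\in\mathcal D(\nu)}\nu'f_v,\qquad\qquad\Gamma_n^{\mathcal D}=\sup_\mu\mathbb E\sup_v\big(\rho_v(\mu_n)-\mu f_v\big).$$

A finite set $I\subseteq\mathcal X$ is now called $t$-shattered if there is a function $s$ on $I$ such that, for every $S\subseteq I$, some $v$ satisfies

$$\rho_v(\nu)\ge\nu s+t\ \text{ for every distribution }\nu\text{ on }S,\qquad\qquad f_v\le s\ \text{ on }I\setminus S.$$

Let $d^{\mathcal D}(t)$ be the corresponding dimension. For the model (2) we have $\rho_v(\nu)=\nu\underline f_v$, and the two definitions agree.

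**THEOREM 5.1** *For every convex system of ambiguity sets, and every $t$ with $d^{\mathcal D}(t)\ge1$,*

$$t-\frac n{d^{\mathcal D}(t)}\ \le\ \Gamma_n^{\mathcal D}\ \le\ C\int_0^1\sqrt{\min\{1,d^{\mathcal D}(r)/n\}}\,dr .$$

*Consequently, statements (i) and (ii) of Theorem 3.2 remain equivalent for sequences of such systems.*

PROOF. Let $\mu$ be uniform on $D$ shattered points, and let $S$ be the set of sampled points. The corresponding decision has $\rho_v(\mu_n)\ge\mu_ns+t$ and $\mu f_v\le\mu s+n/D$. Taking expectations gives the lower bound.

For the upper bound, consider all triples $(v,F,\gamma)$ in which $F\subseteq\mathcal X$ is finite and $\gamma:F\to\mathbb R$ satisfies $\nu\gamma\le\rho_v(\nu)$ for every distribution $\nu$ on $F$. Let $g=\gamma_+$ on $F$, and $g=0$ elsewhere. Since $\gamma(\mathbf x)\le\rho_v(\delta_{\mathbf x})\le f_v(\mathbf x)$, each triple defines intervals $[g(\mathbf x),f_v(\mathbf x)]\subseteq[0,1]$.

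Suppose that these intervals $t$-shatter a set. If $g\ge s+t>0$ on $S$, then $S\subseteq F$ and $g=\gamma$ on $S$. It follows that $\rho_v(\nu)\ge\nu s+t$ for every $\nu$ on $S$. The interval dimension is therefore at most $d^{\mathcal D}(t)$.

Convexity of the system makes $\rho_v$ a convex function. Let $F$ be the support of $\mu_n$. Then $\mu_n$ lies in the relative interior of the simplex over $F$, so $\rho_v$ has a supporting affine function there. This gives a triple with $\rho_v(\mu_n)=\mu_n\gamma\le\mu_ng$. The upper bound in (7), applied to these intervals, proves the claim.

As before, (i) implies (ii) by dominated convergence. If $d^{\mathcal D_n}(t)\ge\eta n$ infinitely often, the lower bound contradicts (ii) for $\kappa=\eta t/4$. □

**COROLLARY 5.1** *Consider one of the classes of Corollary 4.1, with its exponent $a$, and Wasserstein balls of any order $p\in[1,\infty]$ and radius $r_n$. They are safe if $nr_n^a\to\infty$, and are not safe if $nr_n^a\to0$.*

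PROOF. The ball contains every distribution obtained by moving each sample a distance at most $r_n$. So the first claim follows from Corollary 4.1.

Conversely, a transport plan of cost at most $r_n$ moves at most half of the mass farther than $2r_n$. Hence every set shattered by indicators at radius $2r_n$ is $(1/2)$-shattered in the present sense, with $s=0$. Thus $d^{\mathcal D_n}(1/2)$ is at least of order $r_n^{-a}$, and Theorem 5.1 gives $\liminf_n\Gamma_n^{\mathcal D_n}\ge1/2$. □

## 6. Conclusion

Whether robustness prevents overfitting, uniformly over distributions, is decided by the shattering dimension of the intervals between robust and true utilities. When this dimension is small compared with the sample size at every scale, the robust objective is a valid lower estimate for all decisions, with an error bound that is optimal in terms of the dimension. When it is large, no method matches the robust optimum on every feasible set. Choosing the order of the radius thereby becomes a deterministic geometric problem. Kernel density estimation explains the case of unstructured utilities, but in general the protection that RO provides cannot be reduced to smoothing.
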